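# Compressing Sequential Patterns in Pure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The GoKrimp encoding of Lam, Mörchen, Fradkin and Calders describes a sequence by interleaved instances of dictionary words and pays for every gap inside an instance. Its variant GoKrimp\* charges the "ideal" length $\log g$ for a gap $g$. We ask how much compression this score reports when the data contain no pattern at all. We answer the question for the optimal encoding of a memoryless source $p$, in the limit where first the sequence length grows and then the largest letter probability tends to zero. The score falls below the entropy by
$$\sum_a p_a\log_2\frac{2\ln(1/p_a)}{e}+o(1)$$
bits per event. In the same limit, a surcharge of $\log_2(2\ln(1/p_a))$ bits on each gap ending at letter $a$ removes this false saving, and lowering the surcharge by any constant brings part of it back. The constant 2 is the growth rate of a volume that we compute exactly. We also show that a fixed gap cost gives no per-event saving on any memoryless source if and only if it satisfies Kraft's inequality.

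## 1 Introduction

Pattern mining by Minimum Description Length (MDL) treats saved bits as evidence of structure. This is justified when noise saves nothing. Lam et al. [1] encode gaps with the Elias code, which allows patterns to interleave. To compare their method with SQS [2], they also report GoKrimp\*, in which a gap $g$ costs $\log g$. They caution that the resulting compression ratios are hard to interpret.

Their *Parallel* dataset shows that the caution is needed. Each event comes from one of five processes chosen uniformly, so the entropy is $\log_2 5$ bits per event. The singleton code uses about $\log_2 25$ bits. A lossless code therefore cannot beat that baseline by a ratio noticeably above 2, yet GoKrimp\* reports 2.042 [1, Figure 14].

The lengths $\log g$ violate Kraft's inequality, but this does not tell us the size of the error. The Kraft sum $\sum 1/g$ is infinite. On the other hand, instances must match the data and compete for its positions, and their words must be paid for. In this paper we determine the net effect on memoryless data. Our contributions are as follows.

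1. For sources whose letters are all rare, we find the limiting false saving of the optimal GoKrimp\* encoding up to $o(1)$ per event (Theorem 1). On $q$ equally likely letters it is $\log_2\log_2 q-0.971\ldots+o(1)$ bits.
2. For the same sources, we find the surcharge that removes the false saving, and the saving that remains under smaller surcharges (Theorem 2).
3. We show that Kraft's inequality characterizes the fixed gap costs that never compress memoryless noise (Theorem 3). The Elias code is one of them.

All three results concern the optimum of the objective on very long sequences. They do not describe what a particular search heuristic finds.

## 2 Related work

MDL miners for sequences include SQS [2], GoKrimp [1] and Squish [3]; see Galbrun's survey [4]. The usual protection against false discoveries is the no-hypercompression inequality [5], which requires a valid code. The first half of Theorem 3 is that standard argument applied to the present encoding. We know of no earlier evaluation of the optimum on noise when the gap cost is not a valid code length.

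The closest quantitative result concerns one-to-one codes, which spend about $\log g$ bits on the integer $g$. Alon and Orlitsky [6] showed that such codes undercut an entropy of $H$ bits by at most $\log_2(H+1)+\log_2e$. This suggests the leading term $\log\log q$. It does not account for competition between instances, or show that a dictionary can realize the saving. Coding a sequence by the distances between equal letters goes back to Elias [7].

Several ideas in our proofs come from other fields. The factor $1/e$ for competing instances is the one familiar from Brégman's bound on permanents [8]. The region in Section 6.1 is a non-convex subset of a Pitman–Stanley polytope [9], up to reversing coordinates. Its recursion, in which budgets shrink at unit speed and merge, resembles the continuous Derrida–Retaux model [10, 11]. We use no theorem from these works. Our dictionaries are built with the lemma of Li and El Gamal [12] stated below.

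## 3 Preliminaries

From now on logarithms are natural and lengths are in nats.

**3.1 Memoryless sources.** A *source* is a positive distribution $p$ on a finite alphabet $\Sigma$. Put
$$\lambda_a=\ln(1/p_a),\qquad \lambda_{\min}=\min_a\lambda_a,\qquad H(p)=\sum_a p_a\lambda_a .$$
The data are one sequence $X=X_1\cdots X_n$ of independent letters with law $p$. Timestamps are the positions $1,\dots,n$.

**3.2 Two tools.** By Gibbs' inequality, every function $L:\Sigma^n\to\mathbb R$ satisfies
$$\mathbb E L(X)\ \ge\ nH(p)-\ln\sum_{S\in\Sigma^n}e^{-L(S)}.\tag{3.1}$$

The *strong functional representation lemma* [12, Theorem 1] gives the following. For finite-valued random variables $U,C$, there is a finite-valued $Z$, independent of $U$, such that $C$ is a function of $(U,Z)$ and
$$H(C\mid Z)\le I(U;C)+\ln(I(U;C)+1)+4.\tag{3.2}$$

## 4 Data Encoding Scheme

We use the scheme of [1, Section 4] and let the gap cost vary.

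**Definition 1. (Encoding)** An *instance* of a word in $S\in\Sigma^n$ is an increasing tuple of positions that spells the word. Its *gaps* are the differences of consecutive positions. An *encoding* partitions $\{1,\dots,n\}$ into instances. Its *word list* gives their words in order of first position.

The dictionary consists of $\Sigma$ and the longer words in the word list; unused words could only add cost. The *token list* has three parts:

- the letters of $\Sigma$, in a fixed order;
- each longer dictionary word, in lexicographic order, spelled out and followed by its own name;
- the word list.

Let $f(w)$ count the occurrences of $w$ in the token list, and let $F=\sum_w f(w)$.

**Definition 2. (Description length)** The *word cost* of an encoding is $\sum_w f(w)\ln(F/f(w))$. A gap $g$ that ends at letter $a$ costs $\ell(g,a)\ge0$. We write $L_\ell(S)$ for the minimum, over all encodings, of the word cost plus all gap costs.

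For every distribution $\mu$ on words, the word cost is at most $\sum_w f(w)\ln(1/\mu(w))$. We call this bound *pricing the words by $\mu$*.

**Example 1.** Encode fair coin flips with the words $0^k$ and $1^k$ for large $k$, always matching the next equal letter. The word cost per event is negligible and the gaps are geometric. GoKrimp\* charges $\sum_g2^{-g}\log_2g\approx0.733$ bits per event, which is a compression ratio of about 1.36 on pure noise.

## 5 Problem Definition

**Definition 3. (False saving)** The *false saving* of $\ell$ on $p$ is
$$\sigma_n(\ell,p)=H(p)-\tfrac1n\,\mathbb E L_\ell(X).$$

Using only singletons shows that $\sigma_n\ge-O(1/n)$. We study the GoKrimp\* cost and its surcharged versions,
$$\ell^*(g)=\ln g,\qquad \ell_W(g,a)=\ln g+\ln\frac{2\lambda_a}{W}\quad(0<W\le2\lambda_{\min}).$$

Let $G(x)=x+(1-x)\ln(1-x)=\int_0^x\ln\frac1{1-y}\,dy$, and define
$$\psi(W)=\max_{0\le x\le1}\{x\ln W-G(x)\}=\begin{cases}0,&W\le1,\\ \ln W-1+1/W,&W\ge1.\end{cases}$$
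For $W\ge1$ the maximum is at $x=1-1/W$. As a function of $\ln W$, $\psi$ is nondecreasing and 1-Lipschitz.

## 6 Analysis of the False Saving

**Theorem 1.** *For every $\varepsilon>0$ there is $\lambda_0$ such that, for every source with $\lambda_{\min}\ge\lambda_0$ and all sufficiently large $n$,*
$$\Big|\sigma_n(\ell^*,p)-\sum_ap_a\ln\frac{2\lambda_a}{e}\Big|\le\varepsilon .$$

**Theorem 2.** *For every $\varepsilon>0$ there is $\lambda_0$ such that, for every source with $\lambda_{\min}\ge\lambda_0$, every $0<W\le2\lambda_{\min}$ and all sufficiently large $n$,*
$$|\sigma_n(\ell_W,p)-\psi(W)|\le\varepsilon .$$

**Theorem 3.** *Let $\ell(g)\ge0$ be a fixed gap cost that does not depend on the letter. If $\sum_ge^{-\ell(g)}\le1$, then $\sigma_n(\ell,p)\to0$ for every source. Otherwise $\liminf_n\sigma_n(\ell,p)>0$ for the uniform source on every sufficiently large alphabet.*

The threshold for $n$ may depend on all the other parameters. This section proves the upper bounds on $\sigma_n$ through four lemmas. Section 7 constructs encodings that attain them.

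**6.1 The region of useful gaps.** Dropping some consecutive letters from an instance merges the gaps around them into one gap, whose logarithm is close to that of the largest. The dropped letters must then be paid for individually. The following region describes, on a logarithmic scale, the gap vectors for which this never helps.

Let $\tau(\cdot)$ be the sum of its arguments with one largest argument left out. This function is nondecreasing in every argument. For *budgets* $b\in[0,\infty)^m$, let $Q(b)$ be the set of $t\in[0,\infty)^m$ such that, with $t_{m+1}=\infty$,
$$\tau(t_i,\dots,t_{j+1})\le b_i+\dots+b_j\qquad(1\le i\le j\le m).\tag{6.1}$$
We call this inequality *constraint $[i,j]$*. Constraint $[1,m]$ says $\sum t_i\le\sum b_i$, so $Q(b)$ is bounded. Let $V(b)$ be its volume, with $V=1$ when $m=0$. Write $\mathbf 1^m$ for the all-ones vector.

**Lemma 1.**

(a) $V(b)\le2^m\prod_ib_i$.

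(b) $V_m:=V(\mathbf 1^m)=(2m-1)!!/m!=2^{-m}\binom{2m}{m}$. In particular $V_m^{1/m}\to2$.

(c) $Q(b)\times Q(b')\subseteq Q(b,b')$.

*Proof.* We first derive a recursion. Suppose the smallest coordinate of $t\in Q(b)$ is $t_i=u$. The constraints $[l,l]$ give $u\le\min_l b_l$. Subtracting $u$ from all coordinates and all budgets preserves (6.1), since both sides have $j-i+1$ terms. Put $\beta_l=b_l-u$. After the subtraction, coordinate $i$ is zero.

If $i\ge2$, consider a constraint whose interval contains exactly one of $i-1$ and $i$. It has this zero at one end, so it is trivial or follows from the constraint with that index removed. The other constraints define $Q(\beta^{(i)})$ on the remaining coordinates, where $\beta^{(i)}$ replaces $\beta_{i-1},\beta_i$ by their sum. If $i=1$, the constraints $[1,j]$ are redundant in the same way, and $\beta^{(1)}$ is $\beta$ with its first entry deleted. Ties have measure zero, so
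$$V(b)=\int_0^{\min_l b_l}\sum_{i=1}^mV(\beta^{(i)})\,du .\tag{6.2}$$
Let $E(u)=\sum_i\prod_{l\ne i}\beta_l=-\frac{d}{du}\prod_l(b_l-u)$. Its integral over this range is $\prod_lb_l$.

(a) By induction, the integrand is at most
$$2^{m-1}\Big(\prod_{l\ne1}\beta_l+\sum_{i\ge2}(\beta_{i-1}+\beta_i)\prod_{l\ne i-1,i}\beta_l\Big)\le2^mE(u).$$

(b) We show by induction that the sum of $V$ over all $m!$ orderings of $b$ is $(2m-1)!!\prod_lb_l$. Sum (6.2) over the orderings. Deletions of a first entry contribute $(2m-3)!!\,E(u)$. Mergers contribute
$$(2m-3)!!\sum_{i\ne j}(\beta_i+\beta_j)\prod_{l\ne i,j}\beta_l=(2m-3)!!\cdot2(m-1)E(u),$$
where the sum is over ordered pairs. The total is $(2m-1)!!\,E(u)$. Integrate, and then take $b=\mathbf 1^m$.

(c) For a constraint involving coordinates of both vectors, leave out the largest term of the second part instead of the largest term overall. Bound the first part by a constraint $[i,m]$ of $Q(b)$. The rest is zero or is bounded by a constraint of $Q(b')$. □

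**6.2 Counting encodings.**

**Lemma 2.** *The sum of $\exp(-\text{word cost})$ over all word lists of total length $n$ is $\exp O(\sqrt{n+|\Sigma|})$.*

*Proof.* The token list has length $F\le|\Sigma|+3n$. Rename its tokens $1,2,\dots$ in order of nonincreasing usage. The renamed list and the length of its dictionary part determine the word list.

The usage vector is an integer partition of $F$. There are thus $\exp O(\sqrt{n+|\Sigma|})$ choices for it and for the dictionary length. For a fixed usage vector, the number of lists is a multinomial coefficient, which is at most $\exp(\text{word cost})$. □

Each instance starts at the first position not covered by earlier instances. Hence the word list and the gaps determine $S$. If $\sum_ge^{-\ell(g)}\le1$, Lemma 2 gives $\sum_Se^{-L_\ell(S)}\le e^{o(n)}$. With (3.1), this proves the first half of Theorem 3.

Now fix $\eta>0$. A *placement* of a word list partitions $\{1,\dots,n\}$ into increasing tuples of the prescribed lengths, with first positions in list order. Call it *admissible* if every word $a_0a_1\cdots a_m$ in the list receives gaps with
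$$(\ln g_1,\dots,\ln g_m)\in Q\big((1+2\eta)\lambda_{a_1},\dots,(1+2\eta)\lambda_{a_m}\big).$$

**Lemma 3.** *Let $T$ be a positive integer with $2T+1\le\eta\lambda_{\min}$. For every word list of total length $n$, the sum of $\exp(-\text{total }\ell_W\text{ cost})$ over its admissible placements is at most*
$$C_T\exp\Big(n\Big(\psi(W)+3\eta+\frac{1+\ln T}{T}\Big)\Big),$$
*where $C_T$ depends only on $T$.*

*Proof.* Let the list have $r$ words, so that there are $n-r$ gaps. Cut the positions into $\nu=\lceil n/T\rceil$ consecutive *cells* of size $T$, the last possibly smaller. The *jump* of a gap is the difference between the cell numbers of its endpoints.

*Placements with given jumps.* The jumps determine the cell in which each word starts. To see this, process the cells from left to right. The visits of earlier words to cell $j$ are known. The words that start there are the next $r_j$ words of the list. At most one value of $r_j$ fills the cell exactly, because each further word adds at least one visit.

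Within cell $j$, the $r_j$ starts have a prescribed order. So at most $\prod_jT!/r_j!$ placements have the given jumps. We have $T!\le eT(T/e)^T$, and convexity gives $\prod_jr_j!\ge(r/(e\nu))^r$. The number of placements is therefore at most
$$C_T\,(eT)^{n/T}\,(T/e)^{n-r}\,(n/r)^r.\tag{6.3}$$

*Sum over jumps.* Lay intervals $I_0,I_1,I_2,\dots$ end to end, starting at 0. Give $I_0$ and $I_1$ length $T$, and give $I_h$ length $1/(h-1)$ for $h\ge2$. A gap $g$ with jump $h$ has $g>(h-1)T$, so
$$1/g\le|I_h|/T,\qquad \max I_h\le\ln g+2T+1\le \ln g+\eta\lambda_{\min}.$$
Suppose $h_1,\dots,h_m$ are the jumps of the word $a_0\cdots a_m$ in an admissible placement. Then the box $\prod_iI_{h_i}$ lies in the region $Q$ with budgets $(1+3\eta)\lambda_{a_i}$. Distinct boxes have disjoint interiors. By Lemma 1(a), their total volume is at most $\prod_i2(1+3\eta)\lambda_{a_i}$.

Since $e^{-\ell_W(g,a)}\le\frac{W}{2\lambda_a}\cdot\frac{|I_h|}{T}$, the weights of all possible jump assignments sum to at most $((1+3\eta)W/T)^{n-r}$. Multiply by (6.3) and put $x=(n-r)/n$. The result is at most
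$$C_T(eT)^{n/T}\exp\big(n(x\ln W-G(x)+3\eta)\big).\qquad□$$

**Lemma 4.** *For every $\varepsilon>0$ there is $\lambda_0$ such that, if $\lambda_{\min}\ge\lambda_0$ and $0<W\le2\lambda_{\min}$, then*
$$\sum_{S\in\Sigma^n}e^{-L_{\ell_W}(S)}\le e^{n(\psi(W)+\varepsilon)+o(n)}.$$

*Proof.* Choose $\eta$ and $T$ with $3\eta+(1+\ln T)/T\le\varepsilon/2$. Take $\lambda_0\ge(2T+1)/\eta$.

Start from an optimal encoding of $S$. In each instance, keep the first position and drop a subset of the others. Choose the subset to minimize the gap cost of the kept positions plus $(1+\eta)\lambda_a$ for each dropped letter $a$. This minimum is at most the original gap cost.

Let the pruned instance spell $a_0\cdots a_m$, with gaps $g_1,\dots,g_m$. For $j<m$, also dropping $a_i,\dots,a_j$ would replace $g_i,\dots,g_{j+1}$ by their sum and remove some nonnegative surcharges. The sum is at most $j-i+2$ times the largest of these gaps. Minimality gives
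$$\tau(\ln g_i,\dots,\ln g_{j+1})\le\ln(j-i+2)+(1+\eta)\sum_{l=i}^j\lambda_{a_l}\le(1+2\eta)\sum_{l=i}^j\lambda_{a_l}.$$
For $j=m$, dropping the suffix gives the same bound. Make every dropped position a one-letter instance. We obtain an admissible placement of a new word list.

If $\rho$ positions were dropped, $S$ is determined by:

1. the original word list;
2. the choice of dropped letters in it, with at most $\binom n\rho$ possibilities;
3. the places of the new one-letter words in the new list, with at most $\binom n\rho$ possibilities;
4. the letters of these words, each of total weight $\sum_ae^{-(1+\eta)\lambda_a}\le\theta:=e^{-\eta\lambda_0}$;
5. an admissible placement of the new list.

Lemma 2 bounds the weighted sum over item 1, and Lemma 3 the sum over item 5. Items 2–4 contribute $\sum_\rho\binom n\rho^2\theta^\rho\le(1+\sqrt\theta)^{2n}$. This is at most $e^{\varepsilon n/2}$ when $\lambda_0$ is large. □

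With (3.1), Lemma 4 gives the upper bound in Theorem 2.

For Theorem 1, take $W=2\lambda_{\min}$. Each position ends at most one gap, so $L_{\ell_W}(S)\le L_{\ell^*}(S)+\sum_i\ln(2\lambda_{S_i}/W)$. Hence
$$\limsup_n\sigma_n(\ell^*,p)\le\psi(W)+\varepsilon+\sum_ap_a\ln\frac{2\lambda_a}W=\sum_ap_a\ln\frac{2\lambda_a}e+\frac1{2\lambda_{\min}}+\varepsilon .$$
As $\varepsilon$ is arbitrary, this proves the upper bound in Theorem 1.

## 7 Encodings that Attain the Bound

We first choose instances at random, without looking at the data. We then couple this choice with the data so that the words become cheap while the law of the gaps stays the same.

**7.1 From random instances to a dictionary.** Let $N\ge2$ and $M,J\ge1$. Let $\pi^1,\dots,\pi^J$ be random, pairwise disjoint, increasing tuples in $\{1,\dots,N\}$, with $J\le N$. Each tuple is either empty or has $M+1$ positions. The whole family is independent of $X_1\cdots X_N$.

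Let $Y_j$ record $\pi^1,\dots,\pi^{j-1}$ together with the first position of $\pi^j$, or the fact that $\pi^j$ is empty. Let $P_j$ be the conditional law of $\pi^j$ given $Y_j$. Write $d(\pi,\pi')$ for the number of coordinates in which two tuples differ.

Suppose that $\max_ap_a\le e^{-\lambda}$ and that the gap cost does not depend on the letter. Put $A_j=0$ if $\pi^j$ is empty, and otherwise
$$A_j=\ln\sum_{\pi'}P_j(\pi')e^{-\lambda d(\pi^j,\pi')}+\text{gap cost of }\pi^j .$$

**Lemma 5.** *There are randomized encodings of $X_1\cdots X_n$, with dictionaries of size bounded independently of $n$, whose expected cost is at most*
$$n\Big(H(p)+\frac{\sum_j\mathbb EA_j+JR}{N}\Big)+O(1).$$
*Here $R$ is an absolute constant times $\ln N+\ln(1+H(p))$.*

*Proof.* First consider one block $X=X_1\cdots X_N$. Let $C_j=X_{\pi^j}$ be the word spelled by $\pi^j$, and let $U_j=(X,Y_j)$.

For fixed tuples $\pi,\pi'$ of equal length, join $\pi_i$ to $\pi'_i$ whenever they differ. These edges form an order-preserving partial injection without fixed points, so they form disjoint paths. Therefore
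$$\Pr(X_\pi=X_{\pi'})\le e^{-\lambda d(\pi,\pi')}.$$

For every distribution $\mu_0$ on words, $I(U_j;C_j)\le\mathbb E\ln\big(\Pr(C_j\mid U_j)/\mu_0(C_j)\big)$. Let $\mu_0$ give mass $1/2$ to the empty word and spread the rest according to $p^{\otimes(M+1)}$. For nonempty $\pi^j$,
$$\Pr(C_j\mid U_j)=\sum_{\pi'}P_j(\pi')\,\mathbf 1[X_{\pi'}=X_{\pi^j}].$$
Jensen's inequality over $X$, given $Y_j$ and $\pi^j$, now yields
$$I(U_j;C_j)+\mathbb E[\text{gap cost of }\pi^j]\le\ln2+H(p)\,\mathbb E|\pi^j|+\mathbb EA_j .\tag{7.1}$$
Also $I(U_j;C_j)\le H(C_j)\le1+NH(p)$.

Apply (3.2) to each pair $(U_j,C_j)$. Take the resulting variables $Z_j$ independent of each other and of $X$. Generate the tuples in order:

1. Draw the first position of $\pi^j$, or its emptiness, given the earlier tuples.
2. Compute $C_j$ from $(U_j,Z_j)$.
3. Draw $\pi^j$ from its conditional law given $(U_j,C_j)$.

Each $Z_j$ is independent of everything generated before it is used. By induction, $(X,\pi^1,\dots,\pi^J)$ has its original law. With $Z=(Z_1,\dots,Z_J)$ we also have $H(C_j\mid Z)\le H(C_j\mid Z_j)$.

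Use the nonempty tuples as instances and encode the other positions as singletons. Let $\mu_j$ be the law of $C_j$ given $Z$. Price the words by
$$\mu=\Big(1-\frac1N\Big)p+\frac1{JN}\sum_j\mu_j .$$
Averaged over $Z$, the singletons cost at most $H(p)(N-\sum_j\mathbb E|\pi^j|)+2$. The word of tuple $j$ costs at most $H(C_j\mid Z)+2\ln N$. By (3.2) and (7.1), the expected cost of the block, without the dictionary, is at most $NH(p)+\sum_j\mathbb EA_j+JR$.

Fix a value of $Z$ that does at least as well as this average. Since $Z$ is independent of $X$, the law of the block is unchanged. Use this same value on all consecutive blocks of a long sequence, and use singletons on the remainder. Only finitely many words can occur, each with positive $\mu$-probability. The dictionary therefore adds $O(1)$. □

*Proof of the second half of Theorem 3.* Choose $g_0$ with $W:=\sum_{g\le g_0}e^{-\ell(g)}>1$. On $q$ equally likely letters, take
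$$\lambda=\ln q,\qquad M=\lceil\sqrt\lambda\rceil,\qquad J=1,\qquad N=Mg_0+1 .$$
Start the tuple at position 1. Draw its gaps independently from $\{1,\dots,g_0\}$ with probabilities $e^{-\ell(g)}/W$.

Every possible tuple has $P_1(\pi)\ge e^{-O(M)}\ge e^{-\lambda}$ for large $q$. Thus the sum in $A_1$ is at most $P_1(\pi)+e^{-\lambda}\le2P_1(\pi)$, and $A_1\le\ln2-M\ln W$. Since $R=O(\ln\lambda)$, Lemma 5 gives a positive saving for all large $q$. □

**7.2 Sources with comparable probabilities.**

**Lemma 6.** *For every $\varepsilon>0$ and all sufficiently large $\lambda$, the following holds. Suppose $e^{-2\lambda}\le p_a\le e^{-\lambda}$ for all $a$, and $\ell(g)=\ln g+c$ with $c\ge0$. Then there are randomized encodings, with dictionaries of size bounded independently of $n$, whose expected cost is at most*
$$n\big(H(p)-\psi(2\lambda e^{-c})+\varepsilon\big)+O(1).$$

*Proof.* Put $W=2\lambda e^{-c}$. If $\psi(W)\le\varepsilon$, singletons suffice. Otherwise let $x=1-1/W$, so that $0<x\le1-1/(2\lambda)$. By Lemma 1(b), we can fix $m$ and $0<\delta<1/4$, depending only on $\varepsilon$, with
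$$\kappa:=(1-4\delta)\lambda V_m^{1/m}\ge2\lambda e^{-\varepsilon/2}.$$
Asymptotic notation in this proof refers to $\lambda\to\infty$ and is uniform in $p$ and $c$. Set
$$T=\lceil e^{\delta\lambda}\rceil,\quad \nu=\lceil e^{(m+2)\lambda}\rceil,\quad N=\nu T,\quad M=m\lceil\lambda^2\rceil,\quad J=\Big\lfloor\frac{xN}{M+1}\Big\rfloor .$$
Divide the block into $\nu$ cells of size $T$.

*Step 1: choosing the tuples.* Draw $J$ independent *itineraries* of $M+1$ cells each, as follows. Choose $t$ uniformly from $Q(\mathbf 1^m)^{M/m}$, and use the jumps
$$h_i=\big\lfloor\exp(\delta\lambda+(1-4\delta)\lambda t_i)\big\rfloor .$$
Since $t_i\le m$, their sum is at most $D=\lceil Me^{(m+1)\lambda}\rceil$. Choose the starting cell independently and uniformly among the first $\nu-D$ cells.

A given value of $h_i$ confines $t_i$ to an interval of length at most $1/((1-4\delta)\lambda h_i)$. So every jump vector has probability at most $\prod_i1/(\kappa h_i)$.

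Process the itineraries in order. If every cell still has at least $T/(4\lambda)$ free positions, the next tuple takes a uniformly random free position in each cell of its itinerary. Otherwise the tuple is empty.

An itinerary visits a given cell with probability at most $(M+1)/(\nu-D)$. The number of itineraries through that cell is therefore binomial with mean at most $(x+1/(8\lambda))T$. By the Chernoff bound, with probability at least $1-\nu\exp(-\Omega(T/\lambda^2))$, no cell lies on more than $(x+1/(4\lambda))T$ itineraries. Call this event *good*. On the good event no tuple is empty.

*Step 2: other tuples rarely spell the same word.* Fix $Y_j$ and a possible nonempty value $\pi=(\pi_0,\dots,\pi_M)$ of $\pi^j$. Let $\varphi_i$ be the number of free positions in the cell of $\pi_i$ before this tuple is placed. Then
$$P_j(\pi)\le w(\pi):=\prod_{i=1}^M\frac1{\kappa h_i\varphi_i}.$$
The gaps satisfy $h_iT/2\le g_i\le2h_iT$, and $T/(4\lambda)\le\varphi_i\le T$. Hence
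$$\frac1{2g_i}\le\frac1{h_i\varphi_i}\le\frac{8\lambda}{g_i}.$$
For another possible tuple $\pi'$, with gaps $g'_i$, the $i$th factor of $w(\pi')/w(\pi)$ is thus at most $16\lambda g_i/g'_i$. It equals 1 if both endpoints of that gap are unchanged.

Split the indices at which $\pi'$ differs from $\pi$ into maximal runs. Different runs affect disjoint sets of gaps. Consider a run $[u,v]$ of length $k=v-u+1$.

If $v<M$, the new gaps $g'_u,\dots,g'_{v+1}$ have the same sum $\Gamma$ as the old ones. One of them is at least $\Gamma/(k+1)$, and it is determined by the others. Summing over all choices gives
$$\sum\prod_{i=u}^{v+1}\frac1{g'_i}\le\frac{(k+1)^2}{\Gamma}(1+\ln N)^k .$$
If $v=M$, there are only $k$ new gaps, and the corresponding sum is at most $(1+\ln N)^k$.

Put $g_{M+1}=\infty$, and note that $\Gamma$ is at least the largest old gap. In both cases the run contributes at most
$$B_{uv}=(16\lambda)^{k+1}(k+1)^2(1+\ln N)^k\exp\big(\tau(\ln g_u,\dots,\ln g_{v+1})-\lambda k\big)$$
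to the sum of $e^{-\lambda d(\pi,\pi')}w(\pi')/w(\pi)$.

By construction, $\ln g_i\le3\delta\lambda+(1-4\delta)\lambda t_i$. By Lemma 1(c), $t\in Q(\mathbf 1^M)$. So the value of $\tau$ above is at most $(1-\delta)\lambda k$. Since $\ln N=O(\lambda)$, we get $B_{uv}\le(O(\lambda^3)e^{-\delta\lambda})^k$. Consequently
$$\sum_{\pi'}P_j(\pi')e^{-\lambda d(\pi,\pi')}\le w(\pi)\prod_{u\le v}(1+B_{uv})\le w(\pi)(1+o(1)).$$

*Step 3: the total cost.* We have $\ln g_i\le\ln h_i+\ln T+1/h_i$ and $\sum_i1/h_i=o(1)$. Also $\ln\kappa-c\ge\ln W-\varepsilon/2$. Thus every nonempty tuple satisfies
$$A_j\le-M\ln W+\frac{M\varepsilon}2+\sum_{i=1}^M\ln\frac T{\varphi_i}+o(1).$$
Over all tuples, a cell in which $y$ positions are used contributes at most
$$\sum_{i=0}^{y-1}\ln\frac T{T-i}\le T\,G(y/T)$$
to the last sum. The total is always at most $N$. On the good event it is at most $N(G(x)+o(1))$, by uniform continuity of $G$.

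Finally, $JM=(x-O(1/M))N$ and $0<\ln W\le\ln(2\lambda)$. Also $JR=O(N\lambda/M)=o(N)$. Therefore
$$\frac{\sum_j\mathbb EA_j+JR}{N}\le-x\ln W+G(x)+\frac\varepsilon2+o(1)=-\psi(W)+\frac\varepsilon2+o(1).$$
Lemma 5 completes the proof. □

**7.3 General sources.** We now prove the lower bounds in Theorems 1 and 2. Fix $0<\eta<1/3$ and put $\Lambda_k=(1+\eta)^k$. Class $k$ consists of the letters with $\Lambda_k\le\lambda_a<(1+\eta)\Lambda_k$. Let $\alpha_k$ be its probability, and let $K$ be the number of nonempty classes.

Call a class *heavy* if $\alpha_k\ge e^{-\eta\Lambda_k}$, and *light* otherwise. Light classes are negligible, because
$$\sum_{k\text{ light}}\alpha_k\ln(4\Lambda_k)\le\sum_{k:\,\Lambda_k>\lambda_{\min}/2}e^{-\eta\Lambda_k}\ln(4\Lambda_k)\longrightarrow0\qquad(\lambda_{\min}\to\infty).\tag{7.2}$$

Encode the subsequence of each class separately, using singletons for light classes. The conditional source of a heavy class satisfies Lemma 6 with $\lambda=(1-\eta)\Lambda_k$. Apply that lemma with $c_k=0$ for $\ell^*$, and with $c_k=\ln(2(1+\eta)\Lambda_k/W)$ for $\ell_W$. In both cases $c_k$ is at least the actual surcharge of every letter in the class. Put $W_k=2(1-\eta)\Lambda_ke^{-c_k}$.

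Together, these encodings form an encoding of $X$. To bound its cost, condition on the lengths $n_k$ of the subsequences, and put $\theta_k=(n_k+1)/(n+K)$.

The positions of class $k$ form a uniform $n_k$-subset, independent of the letters in its subsequence. Consecutive positions of the class have mean distance $(n+1)/(n_k+1)\le1/\theta_k$. By Jensen's inequality, each gap costs on average at most $\ln(1/\theta_k)$ more in $X$ than in the subsequence.

Price the words of class $k$ by $\theta_k$ times their relative usage in their own encoding. Each token then also costs $\ln(1/\theta_k)$ more. Every event either starts an instance or ends a gap, and the dictionaries have bounded size. The expected extra cost is therefore at most
$$\mathbb E\sum_kn_k\ln(1/\theta_k)+O(\ln n)\le n\sum_k\alpha_k\ln(1/\alpha_k)+O(\ln n).$$
By the chain rule, this main term and the entropies of the conditional sources add up to $nH(p)$. Hence, for large $\lambda_{\min}$,
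$$\liminf_n\sigma_n\ge\sum_{k\text{ heavy}}\alpha_k\psi(W_k)-\varepsilon .$$

Let $\gamma=\ln\frac{1+\eta}{1-\eta}$. For $\ell^*$, every letter $a$ of class $k$ satisfies
$$\psi(W_k)\ge\ln W_k-1\ge\ln(2\lambda_a/e)-\gamma .$$
For $\ell_W$, we have $W_k=We^{-\gamma}$, so $\psi(W_k)\ge\psi(W)-\gamma$.

Both $\ln(2\lambda_a/e)$ and $\psi(W)$ are at most $\ln(4\Lambda_k)$. By (7.2), omitting the light classes therefore loses only $o(1)$ as $\lambda_{\min}\to\infty$. Taking $\eta$ and $\varepsilon$ small completes the proofs of Theorems 1 and 2. □

## 8 Conclusions and future work

On memoryless data with rare letters, the optimal GoKrimp\* encoding behaves as though the divergent sum $\sum_g1/g$ were equal to $2\ln(1/p_a)$. Competition for positions then removes a factor of $e$. The resulting false saving grows without bound with the alphabet. The Elias cost of the original GoKrimp has no false saving in the limit. The cost $\ln g+\ln(2\ln(1/p_a))$ has a vanishing one as the letters become rare, although its Kraft sum is still infinite.

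Our constructions use very large dictionaries, and we have not determined the exact saving for any fixed alphabet. It also remains open how much of it a polynomial-time miner can find on sequences of moderate length, and what replaces the formula for sources with memory.
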